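# A Short Convergence Proof for Federated Averaging with Unknown Participation Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) favors the clients that participate most often unless their updates are reweighted, and the correct weights depend on probabilities that are usually unknown. The FedAU algorithm of Wang and Ji (2024) learns these weights from the intervals between participations. Its existing convergence proof requires a recursion for the local drift, a long descent lemma, and the exact moments of a truncated geometric distribution. In this paper, we give a short, self-contained proof of the same guarantees under the same assumptions. We first show that one triangle inequality for the local updates controls both the bias and the variance of a round. We then bound the weight error by *summing over participation intervals instead of rounds*, which leaves only averages of a fixed number of independent variables. The proof gives explicit constants, allows larger step sizes, and reduces the error due to unknown participation from $\mathcal O(\log^2T/T)$ to $\mathcal O(\log T/T)$ after $T$ rounds.

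## 1 Introduction

In federated learning (FL), $N$ clients cooperate to minimize

$$
f(x):=\frac1N\sum_{n=1}^N F_n(x),\qquad x\in\mathbb R^d, \tag{1}
$$

where only client $n$ has access to the possibly non-convex function $F_n$. In each round of FedAvg (McMahan et al., 2017), the available clients take several stochastic gradient steps and a server combines the results.

**Convergence with Estimated Weights.** If client $n$ is available with probability $p_n$, its update should receive weight $1/p_n$. FedAU replaces this unknown number by a running average of the client's waiting times. Wang and Ji (2024) showed that the resulting algorithm approaches stationarity for (1), with linear speedup in $N$. The algorithm is simple, but its analysis takes many pages. This leads to the following question:

*Does the **full** convergence guarantee of FedAU have a proof as **simple** as the algorithm?*

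**Our Contributions.** We reprove the three theorems and the corollary of Wang and Ji (2024), keeping their numbering.

1. We prove the bound for general weights (Theorem 2) from one short lemma about a single client. There is no drift recursion, and the local iterates never appear in the descent argument.
2. We prove the weight error bound (Theorem 3) by grouping rounds into participation intervals. This removes the exact variance calculation. It also avoids averages over a random number of samples, which the original proof treats without full justification.
3. We obtain the convergence rate of FedAU (Corollary 4), with one fewer logarithmic factor in the term caused by weight estimation.

**Related Work.** The closest work is Wang and Ji (2024), which contains the only proof of these guarantees that we know. The algorithm, the form of the results, the weight error term, and its separation into bias and variance are theirs. Their drift recursion follows Reddi et al. (2021) and Yang et al. (2021).

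Later analyses concern other algorithms or settings. These include stale updates (Rodio and Neglia, 2024), non-stationary availability (Xiang et al., 2024; 2026), correlated participation (Sun et al., 2025), and uniform sampling under weaker noise assumptions (Z. Wang et al., 2026). Morishita (2026) studies uniformly small weight errors for strongly convex objectives.

Our tools are also known. We use the descent inequality for biased stochastic gradients, as in Ajalloeian and Stich (2020). Bounding the drift by a fraction of itself appears, for sums of squared distances, in J. Wang et al. (2020) and Mishchenko et al. (2020). Minkowski's inequality is common in stochastic approximation, including its federated form (Levin et al., 2026). Summing a cost cycle by cycle is the basic device of renewal–reward theory (Ross, 1996, Chapter 3). Our contribution is to apply these tools to FedAU so that most of the calculation disappears. No proof below relies on a result from these works.

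## 2 FedAvg with General Aggregation Weights

The algorithm starts from $x_0$ and runs for $T$ rounds, with $I$ local steps per round, local step size $\gamma>0$, and global step size $\eta>0$. Let $\mathbf 1_t^n\in\{0,1\}$ indicate whether client $n$ participates in round $t$, and let $g_n$ denote a stochastic gradient of $F_n$. Round $t$ computes

$$
\begin{aligned}
y_{t,0}^n&=x_t,\qquad y_{t,i+1}^n=y_{t,i}^n-\gamma g_n(y_{t,i}^n)\quad(0\le i<I),\\
x_{t+1}&=x_t+\frac{\eta}{N}\sum_{n=1}^N\mathbf 1_t^n\,\omega_t^n\,(y_{t,I}^n-x_t).
\end{aligned}\tag{2}
$$

The weight $\omega_t^n>0$ is determined by the participation history before round $t$. As in the original analysis, we define local iterates for absent clients too, since they do not affect $x_{t+1}$.

**One Round as One Gradient Step.** With $\alpha:=\gamma\eta I$, we can write (2) as

$$
x_{t+1}=x_t-\alpha v_t,\qquad v_t:=\frac1N\sum_{n=1}^N\mathbf 1_t^n\omega_t^n u_t^n,\qquad u_t^n:=\frac1I\sum_{i=0}^{I-1}g_n(y_{t,i}^n). \tag{3}
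$$

Client $n$ enters the mean of $v_t$ with coefficient $p_n\omega_t^n/N$. Constant weights therefore lead to a reweighted objective.

**Theorem 1** (Constant weights). *Suppose that Assumptions 1–4 of Section 4 hold and that $\omega_t^n=\omega_n$ for all $t$. Let $P:=\sum_np_n\omega_n$, and suppose that $h:=\frac1P\sum_np_n\omega_nF_n$ is bounded below. If $\gamma\le c_1/\sqrt T$ and $\gamma\eta=c_2/\sqrt T$ for constants $c_1,c_2>0$, then $\frac1T\sum_{t<T}\mathbb E\|\nabla h(x_t)\|^2\to0$ as $T\to\infty$.*

*Appendix B proves every result in this paper.*

## 3 FedAU: Weights from Participation Intervals

Fix a client, omit its index, and choose an integer cutoff $K\ge1$. Divide the rounds $0,1,2,\ldots$ into consecutive intervals. An interval ends with its first participating round or with its $K$-th round, whichever comes first. Let $S_1,S_2,\ldots$ be the interval lengths, and define

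$$
A_0:=1,\qquad A_m:=\frac{S_1+\dots+S_m}{m}\quad(m\ge1).
$$

FedAU uses the average length of the completed intervals:

$$
\omega_t:=A_m\quad\text{for every round $t$ in the $(m+1)$-th interval.} \tag{4}
$$

This is Algorithm 2 of Wang and Ji (2024) in closed form.

**Technical Challenge.** In a fixed round $t$, the number of completed intervals is random and depends on their lengths. The usual formulas for the mean and variance of a sample average therefore do not directly apply to $\omega_t$.

**Key Idea.** The convergence bound needs only the *total* error over all rounds. The value $A_m$ is used for exactly $S_{m+1}$ rounds, and the first $T$ intervals cover the first $T$ rounds. Hence, for any number $\mu$ and on every sample path,

$$
\sum_{t=0}^{T-1}(\omega_t-\mu)^2\le\sum_{m=0}^{T-1}S_{m+1}(A_m-\mu)^2. \tag{5}
$$

On the right, each average has a fixed number of samples and is independent of the factor $S_{m+1}$. Taking expectations gives a harmonic sum.

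## 4 Convergence Analysis

We use the five assumptions of Wang and Ji (2024). Write $\mathcal F:=f(x_0)-\inf f<\infty$, and define

$$
\epsilon_t:=\Big(\frac1N\sum_{n=1}^N(p_n\omega_t^n-1)^2\Big)^{1/2},\qquad
W:=\frac1T\sum_{t=0}^{T-1}\mathbb E[\epsilon_t^2],\qquad
Q_t:=\frac1N\sum_{n=1}^Np_n(\omega_t^n)^2.
$$

The quantity $W$ is their *weight error term*.

**Assumption 1.** Every $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2.** For all $x$ and $n$, we have $\mathbb E[g_n(x)]=\nabla F_n(x)$ and $\mathbb E\|g_n(x)-\nabla F_n(x)\|^2\le\sigma^2$. Different rounds, clients, and local steps use independent randomness.

**Assumption 3.** For all $x$ and $n$, we have $\|\nabla F_n(x)-\nabla f(x)\|\le\delta$.

**Assumption 4.** The variables $\mathbf 1_t^n\sim\mathrm{Bernoulli}(p_n)$, where $0<p_n\le1$, are independent of one another and of the gradient randomness.

**Assumption 5.** One of the following holds.

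- *Option 1:* $\epsilon_t^2\le1/81$ for all $t$. In this case, $\Psi_G:=0$.
- *Option 2:* $\|\nabla f(x)\|\le G$ for all $x$. In this case, $\Psi_G:=G^2$.

Throughout, $Q$ and $\bar Q$ are constants such that

$$
\max_{t<T}Q_t\le Q\ \text{ almost surely},\qquad \frac1T\sum_{t=0}^{T-1}\mathbb E[Q_t]\le\bar Q.
$$

The choice $\bar Q=Q$ is always allowed and corresponds to the original statements; see Appendix A.1.

**Main Results.** The first bound holds for any weights allowed in Section 2.

**Theorem 2** (General weights). *Under Assumptions 1–5, if $\gamma\le\frac1{6LI}$ and $\gamma\eta\le\min\big\{\frac1{LI},\frac N{32LIQ}\big\}$, then*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le{}&\frac{8\mathcal F}{\gamma\eta IT}+128\big(\Psi_G+\delta^2+\gamma^2L^2I\sigma^2\big)W\\
&+\frac{64\gamma\eta L\bar Q(I\delta^2+\sigma^2)}{N}+256\gamma^2L^2I(I\delta^2+\sigma^2).
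\end{aligned}\tag{6}
$$

These are the four terms of the original theorem. Its step size conditions have the constants $4\sqrt{15}$, $4$, and $54$ in place of our $6$, $1$, and $32$, so its whole range is covered. We next bound $W$ for FedAU.

**Theorem 3** (Weight error of FedAU). *Under Assumption 4, for all $K,T\ge1$, the weights (4) satisfy*

$$
W\le\frac2N\sum_{n=1}^N\left[(1-p_n)\min\Big\{K,\frac1{p_n}\Big\}\frac{2+\log T}{T}+(1-p_n)^{2K}\right]. \tag{7}
$$

For $T\ge2$, this implies the original bound $\mathcal O\big(\frac{K\log T}{T}+\frac1N\sum_n(1-p_n)^{2K}\big)$. It also shows that the variance term stops growing once $K$ reaches $1/p_n$, which saves a logarithm in the final rate.

**Corollary 4** (Rate of FedAU). *Let Assumptions 1–5 hold and $T\ge2$. Set $c:=(1-\min_np_n)^{-2}$, $R:=1/\log c$, and $K:=\lceil\log_cT\rceil$, with $R:=0$ and $K:=1$ if every $p_n=1$. Choose*

$$
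\gamma=\min\Big\{\frac1{LI\sqrt T},\frac1{4\sqrt{15}LI}\Big\},\qquad
\gamma\eta=\min\Big\{\sqrt{\frac{\mathcal FN}{\bar Q(I\delta^2+\sigma^2)LIT}},\frac1{4LI},\frac N{54LIQ}\Big\}.
$$

*Then the iterates (2) with weights (4) satisfy*

$$
\begin{aligned}
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\mathcal O\Bigg(&\frac{\sigma\sqrt{L\mathcal F\bar Q}}{\sqrt{NIT}}+\frac{\delta\sqrt{L\mathcal F\bar Q}}{\sqrt{NT}}+\frac{\big(\Psi_G+\delta^2+\frac{\sigma^2}{IT}\big)R\log T}{T}\\
&+\frac{L\mathcal F\big(1+\frac QN\big)+\delta^2+\frac{\sigma^2}{I}}{T}\Bigg),
\end{aligned}\tag{8}
$$

*where $\mathcal O$ hides only an absolute constant.*

With $\bar Q=Q$, the parameter choices are exactly those of Wang and Ji (2024), and (8) is their bound with $\log T$ in place of $\log^2T$. The first two terms give the same linear speedup in $N$.

## 5 Conclusion

We have derived the convergence guarantees of FedAU from two elementary estimates. A triangle inequality handles all the local steps of a round at once, and a sum over intervals handles the estimated weights. Neither requires an additional assumption, and the second sharpens the known rate. Both parts of the analysis rely on participation being independent across rounds, so correlated participation remains a subject for future work.

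# Appendix

## A Additional Discussion

### A.1 The Constants $Q$ and $\bar Q$

Wang and Ji (2024) define $Q:=\max_{t<T}Q_t$. For deterministic weights, this is an allowed value of both our constants. For random weights, the maximum is random, whereas the step sizes must be fixed in advance. We therefore read $Q$ as an almost sure bound, which is how their proof uses it. For FedAU, $Q=\frac{K^2}{N}\sum_np_n$ is always allowed, because $\omega_t^n\le K$.

The constant $\bar Q$ ensures that the leading terms of (8) need not pay for this worst case. In the notation of Appendix B.4, the inequality $\omega_t^2\le2\mu^2+2(\omega_t-\mu)^2$ and (15) give

$$
\frac1T\sum_{t=0}^{T-1}p\,\mathbb E[\omega_t^2]\le\frac2p\Big(1+\frac{2+\log T}{pT}\Big).
$$

Thus, once $T\min_np_n\ge2+\log T$, we may take $\bar Q=\frac4N\sum_n\frac1{p_n}$. This is four times the value of $Q_t$ for the ideal weights $1/p_n$.

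### A.2 Comparison with the Existing Proof

| Step | Wang and Ji (2024) | This paper |
|---|---|---|
| Local steps | A squared-distance recursion, its unrolling, and a further bound on local gradients | One triangle inequality, applied to (9) |
| Descent | Expansions over clients and local steps, with the second moment split into four parts | One bias bound (12) and one variance bound (13) |
| Interval moments | Exact formulas from first and second derivatives of geometric sums | A tail sum, and the fact that truncation reduces variance |
| Weight error | Bounds for individual rounds, with random sample sizes and separate initial cases | The expectation of (5) |

In the last step, the original proof assigns to $\omega_t$ the mean and variance bound of a fixed-size sample average. This needs a further argument, because completion favors short intervals. For example, an interval completed by $t=1$ must have length one, although $\mathbb E[S_1]>1$ when $K\ge2$ and $p_n<1$. Our proof does not use this step, and it confirms the bound that they state.

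## B Proofs

### B.1 Preliminaries

Let $\mathbb E_t$ denote expectation given everything before round $t$. Under this conditioning, $x_t$ and the weights $\omega_t^n$ are fixed, and the $2N$ variables $\mathbf 1_t^n,u_t^n$ are independent. We write $\|Z\|_t:=(\mathbb E_t\|Z\|^2)^{1/2}$. This norm satisfies the triangle (Minkowski) inequality and $\|\mathbb E_tZ\|\le\|Z\|_t$.

The gradients are Lipschitz, the noise has finite variance, and $Q_t\le Q$ bounds the weights. By induction, all iterates are square integrable, so every expectation below is finite.

For a fixed round $t$, we abbreviate

$$
a:=\|\nabla f(x_t)\|,\qquad s:=\delta+\frac\sigma{\sqrt I},\qquad\rho:=\gamma LI.
$$

Assumption 3 gives $\|\nabla F_n(x_t)\|\le a+\delta$.

### B.2 Local Update Lemma

**Lemma B.1.** *If $\rho\le1/2$, then every client $n$ satisfies*

$$
\|u_t^n\|_t\le2(a+s)\qquad\text{and}\qquad\|\mathbb E_tu_t^n-\nabla F_n(x_t)\|\le2\rho(a+s).
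$$

*Proof.* Write $y_i:=y_{t,i}^n$ and $z_i:=(x_t-y_i)/(\gamma I)$, so that $z_I=u_t^n$. Let $U:=\max_{0\le i\le I}\|z_i\|_t$. By (2),

$$
z_i=\frac iI\nabla F_n(x_t)+\frac1I\sum_{j<i}\big[g_n(y_j)-\nabla F_n(y_j)\big]+\frac1I\sum_{j<i}\big[\nabla F_n(y_j)-\nabla F_n(x_t)\big]. \tag{9}
$$

We bound the three terms in $\|\cdot\|_t$. The first is at most $a+\delta$. The second is at most $\sigma/\sqrt I$, because its summands are martingale differences and hence orthogonal. The third is at most $\rho U$, because $L\|y_j-x_t\|=\rho\|z_j\|$. Therefore $U\le a+s+\rho U$, which gives $U\le2(a+s)$.

Now apply $\mathbb E_t$ to (9) with $i=I$. The second term vanishes, so $\|\mathbb E_tu_t^n-\nabla F_n(x_t)\|\le\rho U$. ∎

### B.3 Proof of Theorem 2

The step size conditions say that $\rho\le1/6$, $\alpha L\le1$, and $\alpha LQ\le N/32$. Let

$$
b:=\|\mathbb E_tv_t-\nabla f(x_t)\|,\qquad V:=\mathbb E_t\|v_t-\mathbb E_tv_t\|^2.
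$$

By smoothness, and then by $\alpha L\le1$ and completing the square,

$$
\begin{aligned}
\mathbb E_tf(x_{t+1})-f(x_t)&\le-\alpha\langle\nabla f(x_t),\mathbb E_tv_t\rangle+\frac{\alpha^2L}{2}\big(\|\mathbb E_tv_t\|^2+V\big)\\
&\le\frac\alpha2\big(-a^2+b^2+\alpha LV\big).
\end{aligned}\tag{10}
$$

*Bias.* From (3),

$$
\mathbb E_tv_t-\nabla f(x_t)=\frac1N\sum_n(p_n\omega_t^n-1)\nabla F_n(x_t)+\frac1N\sum_np_n\omega_t^n\big[\mathbb E_tu_t^n-\nabla F_n(x_t)\big]. \tag{11}
$$

By Cauchy–Schwarz, $\frac1N\sum_n|p_n\omega_t^n-1|\le\epsilon_t$. Lemma B.1 therefore gives

$$
b\le\epsilon_t(a+\delta)+2\rho(1+\epsilon_t)(a+s)=(1+2\rho)\epsilon_t(a+\delta)+\frac{2\rho\epsilon_t\sigma}{\sqrt I}+2\rho(a+s).
$$

Either option in Assumption 5 implies $\epsilon_ta\le a/9+\epsilon_t\sqrt{\Psi_G}$. After this substitution, the coefficient of $a$ is at most $\frac43\cdot\frac19+\frac13<\frac12$. Hence

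$$
b\le\frac a2+2\Big(\epsilon_t\sqrt{\Psi_G}+\epsilon_t\delta+\frac{\epsilon_t\rho\sigma}{\sqrt I}+\rho s\Big).
$$

Squaring, with $D:=\Psi_G+\delta^2+\rho^2\sigma^2/I$, we get

$$
b^2\le\frac{a^2}2+32\big(D\epsilon_t^2+\rho^2s^2\big). \tag{12}
$$

*Variance.* The summands of $v_t$ are conditionally independent, and the variance of each is at most its second moment. By Lemma B.1 and $\alpha LQ_t\le N/32$,

$$
\alpha LV\le\frac{\alpha L}{N^2}\sum_np_n(\omega_t^n)^2\|u_t^n\|_t^2\le\frac{8\alpha LQ_t}{N}(a^2+s^2)\le\frac{a^2}4+\frac{8\alpha LQ_ts^2}{N}. \tag{13}
$$

Substituting (12) and (13) into (10) and rearranging yields

$$
\|\nabla f(x_t)\|^2\le\frac8\alpha\big(f(x_t)-\mathbb E_tf(x_{t+1})\big)+128D\epsilon_t^2+\frac{32\alpha LQ_ts^2}{N}+128\rho^2s^2.
$$

Take expectations and average over $t<T$. The first term telescopes to at most $8\mathcal F/(\alpha T)$. Since $s^2\le2(I\delta^2+\sigma^2)/I$, we obtain (6). ∎

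### B.4 Proof of Theorem 3

Fix a client, and write $p:=p_n$ and $q:=1-p$. Continue its Bernoulli participation sequence beyond round $T-1$. Each interval uses fresh trials, so $S_1,S_2,\ldots$ are independent copies of $\min\{X,K\}$, where $X$ is geometric with mean $1/p$ and variance $q/p^2$. Summing tail probabilities, and using that $\min\{\cdot,K\}$ is 1-Lipschitz, we have

$$
\begin{aligned}
\mu&:=\mathbb E[S_1]=\sum_{k=0}^{K-1}q^k=\frac{1-q^K}{p}\le\min\Big\{K,\frac1p\Big\},\\
\operatorname{Var}[S_1]&\le\mathbb E\big[(\min\{X,K\}-\min\{1/p,K\})^2\big]\le\operatorname{Var}[X]=\frac q{p^2}.
\end{aligned}\tag{14}
$$

Take expectations in (5). Since $S_{m+1}$ is independent of $A_m$, and $0\le\mu-1\le q/p$,

$$
\sum_{t=0}^{T-1}\mathbb E\big[(\omega_t-\mu)^2\big]\le\mu\Big((\mu-1)^2+\sum_{m=1}^{T-1}\frac{\operatorname{Var}[S_1]}{m}\Big)\le\frac{\mu q}{p^2}(2+\log T). \tag{15}
$$

Finally, $p\omega_t-1=p(\omega_t-\mu)-q^K$ by (14), so $(p\omega_t-1)^2\le2p^2(\omega_t-\mu)^2+2q^{2K}$. Taking expectations and averaging over rounds and clients gives (7). ∎

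### B.5 Proof of Corollary 4

We first show that

$$
W\le\frac{8R(2+\log T)}{T}. \tag{16}
$$

If every $p_n=1$, then $W=0$. Otherwise, let $p:=\min_np_n$ and $q:=1-p$. Since $\log(1/q)\le p/q$, we have $(1-p_n)/p_n\le q/p\le2R$. The first term in the brackets of (7) is thus at most $2R(2+\log T)/T$. The second term is at most $q^{2K}$, which obeys the same bound:

- If $qT\ge1$, then $2R\log T\ge1$, so $q^{2K}=c^{-K}\le1/T\le2R\log T/T$.
- If $qT<1$, then $q^{2K}\le q^2\le q/T\le2R/T$.

This proves (16).

The chosen step sizes satisfy the conditions of Theorem 2. Let $B:=\sqrt{L\mathcal F\bar Q(I\delta^2+\sigma^2)/(NIT)}$. The reciprocal of a minimum is at most the sum of the reciprocals, so

$$
\frac{\mathcal F}{\gamma\eta IT}\le B+\frac{L\mathcal F(4+54Q/N)}{T},\qquad
\frac{\gamma\eta L\bar Q(I\delta^2+\sigma^2)}{N}\le B,\qquad
\gamma^2L^2I\le\frac1{IT}.
$$

Insert these bounds and (16) into (6), and use $\sqrt{I\delta^2+\sigma^2}\le\sqrt I\,\delta+\sigma$. This gives (8). ∎

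### B.6 Proof of Theorem 1

Multiplying the weights by $N/P$ and $\eta$ by $P/N$ leaves the iterates unchanged, so we may assume $P=N$. As a convex combination of the $F_n$, the function $h$ is $L$-smooth and satisfies $\|\nabla F_n-\nabla h\|\le2\delta$.

Apply the argument of Appendices B.2 and B.3 with $(h,2\delta)$ in place of $(f,\delta)$. The first sum in (11) is now absent, and the coefficients $p_n\omega_n/N$ in the second sum add up to one. Thus $b\le2\rho(a+s)$, so (12) holds with $\epsilon_t$ replaced by zero, without Assumption 5.

For large $T$, the step size conditions are met. Then (6) holds for $h$ with $W$ replaced by zero, and its right-hand side is $\mathcal O(T^{-1/2})$. ∎
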